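# Tipping Gradient Dynamics in Interdependent Security Games: A Complexity Threshold at the Square of the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The players of an interdependent security game adjust their investments by gradient steps of size $\eta\le1$. How large a subsidy makes them all end up investing? We assume that investing is worthwhile for a player who faces no transferred risk. This tipping subsidy can then be computed to within $O(\eta^2)$, in time polynomial in the size of the game and $1/\eta$. For every fixed rational $\eta$, computing it to within $c\eta^2$ is PSPACE-hard, even from a uniformly random start, where $c>0$ is an absolute constant. The barrier disappears in uniform transfer games with $\eta\le1/2$.

## 1 Introduction

Suppose that a regulator offers airlines a rebate on baggage screening. Screening is worth more to a carrier when its partners also screen, so a small rebate may tip the whole industry, while a slightly smaller one achieves little. The *interdependent security (IDS)* games of Kunreuther and Heal [10] model such situations. They typically have several equilibria, so the effect of the rebate depends on how the carriers adjust.

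Kearns and Ortiz [9] simulated one adjustment process on airline data. Each carrier started at a random investment level and followed the gradient of its cost in steps of fixed size. The runs reliably reached a pure Nash equilibrium (NE), and subsidizing three carriers tipped all the rest. Asymmetric transfers supply no evident potential function, so it is not clear that such a simulation should stop, or that its outcome can be predicted.

We ask how accurately one can compute the *tipping subsidy*, the least subsidy under which this process ends in universal investment. The answer is governed by the square of the step size. Let all steps have size $\eta\le1$, and assume that investing is worthwhile in the absence of transferred risk.

- Each player has a critical subsidy. Outside a window of width $O(\eta^2)$ around it, that player settles on a pure strategy in polynomial time, whatever the others do. Consequently the tipping subsidy can be computed to within $O(\eta^2)$ (Theorems 3 and 4).
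- In the uniform transfer games of [9], with $\eta\le1/2$, the windows shrink to points. Any accuracy $\epsilon$ is attainable in time polynomial in the size of the game, $1/\eta$ and $1/\epsilon$ (Theorem 5).
- In the graphical uniform transfer games of [9], accuracy $c\eta^2$ is PSPACE-hard for every fixed rational $\eta$, even from a random start (Theorem 7).

Earlier work on IDS games treats tipping and computation in terms of equilibria [4, 7]. Milgrom and Roberts [11] show that adaptive play in supermodular games is eventually confined between the extreme equilibria, which says nothing when these are all-invest and none-invest. The closest convergence result is Hirsch's theorem that almost every bounded orbit of an irreducible cooperative flow approaches the equilibria [8]. See [1] for vanishing stochastic steps, and [12] for smooth strongly monotone maps, where typical limits may be cycles. These theorems give no polynomial time bounds, and they do not cover fixed steps truncated at the boundary. Indeed, Hirsch's conclusion fails here (Corollary 9). Smoothed bounds for network coordination games [3] rely on a potential.

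PSPACE-hardness from a chosen start is known for online gradient descent [5] and for majority networks [6]. Our reduction also uses the standard technique of clocked logic, but it must survive a random start and perturbed costs. Our upper bound borrows the idea of comparing a solution with a time-rescaled copy, which is familiar from evolution equations [2].

## 2 Definitions

In an IDS game, player $i$ has an investment cost $C_i$, a loss $L_i$, a direct risk $p_i>0$ and transfer risks $q_{ji}\geq0$, with $p_i+\sum_{j\ne i}q_{ji}<1$. If each player $j$ invests with probability $x_j$, the expected cost to $i$ is

$$M_i(x)=x_iC_i+L_i\bigl[1-(1-(1-x_i)p_i)\,s_i(x)\bigr],\qquad s_i(x)=\prod_{j\ne i}\bigl(1-(1-x_j)q_{ji}\bigr).$$

Put $r_i=C_i/(p_iL_i)$. We assume throughout that $0<r_i\le1$. The game has *uniform transfers* if $q_{ji}=\delta_j$ for all $i\ne j$, and *graphical uniform transfers* if $q_{ji}\in\{0,\delta_j\}$.

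A *subsidy* $\lambda\in[-1,1]$ lowers each $C_i$ by $\lambda p_iL_i$; a negative subsidy is a tax. Then $-\partial M_i/\partial x_i$ is $p_iL_i$ times the *incentive*

$$g_i^\lambda(x)=s_i(x)-r_i+\lambda .$$

The gradient dynamics of [9] are

$$x_i(t+1)=\operatorname{clip}\bigl(x_i(t)+\eta_i\,g_i^\lambda(x(t))\bigr),\tag{1}$$

where clip truncates to $[0,1]$, and $\eta_i$ is the learning rate times $p_iL_i$. We allow unequal steps, with $\eta=\max_i\eta_i\le1$ and $\eta_0=\min_i\eta_i>0$.

Fix a start $x(0)$, and write $x^\lambda(t)$ for the run with subsidy $\lambda$. The *tipping subsidy* $\lambda^*$ is the infimum of the $\lambda\in[-1,1]$ for which $x^\lambda(t)$ converges to all-invest. The value $\lambda=1$ always qualifies. A player is *settled* from step $T$ if from then on it stays at 1 with positive incentive, or stays at 0 with negative incentive.

Vector inequalities and maxima are coordinatewise, and a scalar added to a vector is added to every coordinate. Since $\sum_jq_{ji}<1$, the first and second derivatives of $s_i$ along a direction of maximum norm 1 are at most 1 in absolute value. Hence:

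- **(P1)** $|g_i^\lambda|\le2$. If $y\ge z-d$ with $d\ge0$, then $g_i^\lambda(y)\ge g_i^\lambda(z)-d$.
- **(P2)** On a segment of length $d$ in the maximum norm, $g_i^\lambda$ is within $d^2/8$ of its linear interpolation.

The update (1) is nondecreasing in the state and in any term added to the incentives. Ordered runs therefore stay ordered, a fact we call *comparison*. All constants in $O(\cdot)$ are absolute.

## 3 Algorithms

One start is easy. The run from none-invest is nondecreasing, so a player whose incentive becomes positive keeps a positive incentive and reaches 1. This run tips exactly when the players can be ordered so that each wants to invest once its predecessors do, and this can be checked greedily. From other starts, players may reverse direction indefinitely, and a different argument is needed.

### 3.1 General IDS Games

We show that a slightly more subsidized run gets ahead of a less subsidized one, until it is ahead of that run's entire future.

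Let $x=x^\lambda$ and $y=x^{\lambda+\epsilon}$, where $\epsilon\ge8\eta^2$ and both subsidies lie in $[-1,1]$. Put $g=g^\lambda$ and

$$\gamma=\eta_0\epsilon/4,\qquad \sigma=2\eta^2+\gamma\le\epsilon/2,\qquad \psi(\epsilon)=\frac1{\eta_0\epsilon}\log_2\frac{4\eta}{\eta_0\epsilon}.$$

For integers $L\ge0$, let $Z_L(k)=\max_{k\le t\le k+L}x(t)$. Define $Z_\ell(k)$ for real $\ell\ge0$ by linear interpolation. The first lemma is the source of the $\eta^2$.

**Lemma 1** *(Step Lemma) If $y(k)\ge Z_\ell(k)-\sigma$, then $y(k+1)\ge Z_\ell(k+1)-\sigma+\gamma$.*

*Proof.* Fix a player $i$, and let $L=\lfloor\ell\rfloor$.

Suppose first that $Z_{L,i}(k+1)=0$. Then $x_i(k+L+1)=0$, so $g_i(x(k+L))\le0$. No coordinate moves by more than $2\eta$ in a step, so $g_i(x(k+L+1))\le2\eta$ and $x_i(k+L+2)\le2\eta^2$. Thus $Z_{\ell,i}(k+1)\le2\eta^2=\sigma-\gamma$, and the claim follows from $y_i(k+1)\ge0$.

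Otherwise, let $H_i(z)=z_i+\eta_ig_i(z)$, which is nondecreasing. Whenever $x_i(t+1)>0$, we have $x_i(t+1)\le H_i(x(t))$. Hence $Z_{L',i}(k+1)\le H_i(Z_{L'}(k))$ for both $L'=L$ and $L'=L+1$. The points $Z_L(k)$ and $Z_{L+1}(k)$ are within $2\eta$ of each other, so interpolation and (P2) give

$$Z_{\ell,i}(k+1)\le H_i(Z_\ell(k))+\eta_i\eta^2/2 .$$

By (P1),

$$y_i(k+1)\ge\min\{1,\;H_i(Z_\ell(k))-\sigma+\eta_i(\epsilon-\sigma)\}.$$

Since $\epsilon-\sigma-\eta^2/2\ge\epsilon/4$ and $\sigma\ge\gamma$, the claim follows. ∎

**Lemma 2** *(Overtaking Lemma) Suppose that at most $V\ge1$ players move in the run $x$ after step $t_0$. Then for all $i$ and all $t\ge k\ge t_0+O(V\psi(\epsilon))$,*

$$g_i^{\lambda+\epsilon}(y(k))\ge g_i^\lambda(x(t))+\epsilon/2 .$$

*If instead at most $V$ players move in $y$ after step $t_0$, then $g_i^\lambda(x(k))\le g_i^{\lambda+\epsilon}(y(t))-\epsilon/2$ in the same range.*

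*Proof.* Reflecting the cube and negating the incentives preserves (P1) and (P2), so it suffices to prove the first statement. By comparison $y(t_0)\ge x(t_0)$, and we may take $t_0=0$. Define the *lead*

$$\ell_k=\sup\{\ell\ge0:\ y(k)\ge Z_\ell(k)-\sigma\}.$$

It is nondecreasing in $k$ by Lemma 1. Once it is infinite, $y(k)\ge x(t)-\sigma$ for all $t\ge k$, and (P1) gives the result. We bound the number of steps for which it is finite.

If $k\ge1$ and $\ell_k$ is finite, some player $i$ has $y_i(k)=Z_{\ell_k,i}(k)-\sigma$. Lemma 1 then gives

$$Z_{\ell_k,i}(k)-Z_{\ell_{k-1},i}(k)\ge\gamma.\tag{2}$$

Let $a_i(k,t)=\bigl(x_i(t)-\max_{k\le s<t}x_i(s)\bigr)^+$, which is at most $2\eta$. The slope of $\ell\mapsto Z_{\ell,i}(k)$ on $[L,L+1]$ is $a_i(k,k+L+1)$. Put

$$\Delta_k=\ell_k-\ell_{k-1},\qquad I_k=\{k+1+\lfloor\ell_{k-1}\rfloor,\dots,k+1+\lfloor\ell_k\rfloor\},\qquad \rho_k=\sum_{t\in I_k}\sum_ia_i(k,t).$$

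The sets $I_k$ are disjoint, and (2) implies

$$\gamma\le2\eta\Delta_k,\qquad\gamma\le\Delta_k\rho_k,\qquad\gamma\le\rho_k.\tag{3}$$

Suppose that $\ell_{k_0}\ge J$ for an integer $J\ge1$. We claim that

$$\sum_{k_0<k\le k_0+J}\rho_k\le V,\tag{4}$$

where only steps with finite lead are included. Let $t^*=k_0+J$. Each such $k$ and each $t\in I_k$ satisfy $k\le t^*<t$, so $a_i(k,t)\le a_i(t^*,t)$. The sum $\sum_{t>t^*}a_i(t^*,t)$ is the total increase of a running maximum. It is at most 1, and it vanishes for a player who does not move. This proves (4).

Let $U=V/\gamma$. By the first inequality in (3), the lead reaches $\lceil V/\eta\rceil$ within $\lceil4U\rceil$ steps.

Next suppose that the lead has reached an integer $J\le U$ and stays below $2J$ for $K$ further steps. Apply Cauchy–Schwarz to the second inequality in (3), and apply (4) to consecutive blocks of $J$ steps:

$$K^2\gamma\le\Bigl(\sum\Delta_k\Bigr)\Bigl(\sum\rho_k\Bigr)\le J\cdot V(K/J+1).$$

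Thus $K^2\le U(K+U)$, and $K<2U$. After at most $1+\log_2(\eta/\gamma)$ such doublings, the lead is at least $J=\lfloor U\rfloor+1$.

Another $J$ steps with finite lead would give $J\gamma\le V$, by (3) and (4), and this is false. The total number of steps is $O(U\log_2(\eta/\gamma))=O(V\psi(\epsilon))$. ∎

Now let $h_i(\lambda)=\limsup_tg_i^\lambda(x^\lambda(t))$, using (1) for all real $\lambda$. By comparison, $h_i(\lambda)-\lambda$ is nondecreasing, and it lies in $[-1,1]$. So there is a unique *critical subsidy* $\lambda_i\in[-1,1]$ such that $h_i<0$ below it and $h_i>0$ above it.

**Theorem 3** *Fix any IDS game, step sizes and start. For $\lambda\in[-1,1]$, put $\epsilon_j=|\lambda-\lambda_j|$. Every player $i$ with $\epsilon_i\ge64\eta^2$ is settled from step*

$$O\Bigl(\sum_{j=1}^n\psi(\max\{\epsilon_i,\epsilon_j\})\Bigr)\le O(n\,\psi(\epsilon_i)),$$

*at 1 if $\lambda>\lambda_i$ and at 0 if $\lambda<\lambda_i$.*

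*Proof.* Suppose that $\lambda_j<\nu<\mu\le1$, with $\epsilon=\mu-\nu\ge8\eta^2$, and that at most $V$ players move in $x^\nu$ after step $t_0$. By Lemma 2, the incentive of $j$ in $x^\mu$ is at least $h_j(\nu)+\epsilon/2>\epsilon/2$ from step $t_0+O(V\psi(\epsilon))$ on. After $\lceil2/(\eta_0\epsilon)\rceil$ further steps, $j$ is settled at 1. If instead $-1\le\mu<\nu<\lambda_j$, the second half of the lemma settles $j$ at 0 within the same bound.

We apply this observation at successively finer scales. Let $d_k=2^{1-k}$, for $k$ from 0 up to the first index with $d_k\le\epsilon_i$. All these scales exceed $32\eta^2$. Let $n_k\ge1$ be the number of players $j$ with $\epsilon_j<2d_k$, and set

$$t_{-1}=0,\qquad t_k=t_{k-1}+O(n_k\psi(d_k/4)).$$

We claim that for every $\mu\in[-1,1]$ with $|\mu-\lambda|\le d_k/2$, each player $j$ with $\epsilon_j\ge d_k$ is settled in $x^\mu$ from step $t_k$, on the side given by the sign of $\lambda-\lambda_j$.

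To see this, move $\mu$ a distance $d_k/4$ toward $\lambda_j$, and call the result $\nu$. It lies strictly between $\mu$ and $\lambda_j$, and $|\nu-\lambda|\le d_k=d_{k-1}/2$. By induction, at most $n_k$ players move in $x^\nu$ after step $t_{k-1}$. (For $k=0$ this holds because $n_0=n$.) The observation proves the claim.

Finally, player $j$ contributes to $t_k-t_{k-1}$ only at scales with $2d_k>\max\{\epsilon_i,\epsilon_j\}$. Halving the argument of $\psi$ at least doubles its value, so these contributions sum to $O(\psi(\max\{\epsilon_i,\epsilon_j\}))$. ∎

For equal steps, the time bound is optimal up to the logarithm. Take any $1/4\ge\epsilon_1\ge\dots\ge\epsilon_n>0$, and a directed path with $q_{j,j+1}=1/2$ and $r_j=1-\epsilon_j$, started at none-invest. Then $\lambda_j=-\epsilon_j$. At $\lambda=0$, player $j$ moves by at most $\eta\epsilon_j$ per step, and it cannot start until its predecessor passes $1/2$. So player $n$ needs at least $\sum_j1/(2\eta\epsilon_j)$ steps.

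Theorem 3 tells us how long to simulate. Exact iterates may need exponentially many bits, so the algorithm rounds them.

---

Algorithm **TippingSubsidy**

**Input:** An IDS game, step sizes, a start, a tolerance $\omega$ and a horizon $T\ge1$.
**Output:** An estimate of $\lambda^*$.

1. Set $[l,u]\leftarrow[-1,1]$. Let $b$ be the least positive integer with $3\cdot2^{-b}\le\eta_0\omega$.
2. **while** $u-l>2\omega$

   (a) Set $\lambda\leftarrow(l+u)/2$. Run (1) for $T$ steps, rounding the start and every iterate to $b$ binary places.

   (b) **if** the final state is all-invest **then** $u\leftarrow\lambda$ **else** $l\leftarrow\lambda$.
3. Return $(l+u)/2$.

---

Suppose that, for every subsidy, each player at distance at least $w$ from its critical subsidy settles on the corresponding side by step $T$. We show that the error of the algorithm is at most $2w+2\omega$.

Let $\bar\lambda=\max_i\lambda_i$. If $\lambda<\lambda_i$, then $h_i(\lambda)<0$, and player $i$ ends at 0. Therefore $\bar\lambda\le\lambda^*\le\bar\lambda+w$.

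Rounding has the effect of changing each incentive by at most $\omega$. This includes the rounding of the start, which changes the first update by at most $2\cdot2^{-b}$. By comparison, the computed run lies between $x^{\lambda-\omega}$ and $x^{\lambda+\omega}$ from step 1 on. So a final state of all-invest implies $\bar\lambda<\lambda+\omega+w$, and any other final state implies $\bar\lambda>\lambda-\omega-w$. The output is thus within $w+2\omega$ of $\bar\lambda$, as required.

For $\eta\le1/12$, take $w=64\eta^2$, $\omega=\eta^2$ and $T=O(n\psi(w))$. For larger $\eta$, return 0. We obtain:

**Theorem 4** *The tipping subsidy of any IDS game, from any start, can be computed to within $144\eta^2$ in time polynomial in the input length and $1/\eta_0$.*

### 3.2 Uniform Transfer IDS Games

When transfers are uniform, a potential function takes the place of Lemma 2, and $\epsilon$ may be arbitrarily small.

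**Theorem 5** *Consider a uniform transfer IDS game with $\eta\le1/2$, and let $0<\epsilon\le1$. Every player with $|\lambda-\lambda_i|\ge3\epsilon$ settles on the corresponding side within $O(\eta_0^{-2}\epsilon^{-4})$ steps. Hence $\lambda^*$ can be computed to within $8\epsilon$ in time polynomial in the input length, $1/\eta_0$ and $1/\epsilon$.*

*Proof.* The constraint on the risks gives $\sum_j\delta_j<2$. For a subsidy $\nu\in[-1,1]$, let

$$\Phi(x)=\prod_j(1-\delta_j+\delta_jx_j)+\sum_j\delta_j(\nu-r_j)x_j .$$

This function varies by at most 5 on the cube, and $\partial_j\Phi=\delta_jg_j^\nu$. A step $d=x^\nu(t+1)-x^\nu(t)$ satisfies $g_j^\nu d_j\ge d_j^2/\eta$. By Taylor's theorem it raises $\Phi$ by at least

$$\frac1\eta\sum_j\delta_jd_j^2-\frac12\Bigl(\sum_j\delta_j|d_j|\Bigr)^2\ge\sum_j\delta_jd_j^2 .$$

Divide time into blocks of $J=\lceil2/(\eta_0\epsilon)\rceil$ steps. In one of the first $\lceil40J/\epsilon^2\rceil$ blocks, the total of $\sum_j\delta_jd_j^2$ is at most $\epsilon^2/(8J)$. By Cauchy–Schwarz, the total of $\sum_j\delta_j|d_j|$ there is at most $\epsilon/2$. So no incentive varies by more than $\epsilon/2$ during that block.

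Let $v$ be the state at the end of the block. A player whose incentive at $v$ exceeds $\epsilon$ has reached 1, and a player whose incentive is below $-\epsilon$ has reached 0. Thus an update from $v$ with subsidy $\nu+\epsilon$ lowers no coordinate, and one with subsidy $\nu-\epsilon$ raises none. By comparison, $x^{\nu-\epsilon}(t)\le v\le x^{\nu+\epsilon}(t)$ at all later steps.

If $\lambda\ge\lambda_i+3\epsilon$, take $\nu=\lambda-\epsilon$. After the block, the incentive of $i$ in $x^\lambda$ is at least $h_i(\lambda-2\epsilon)+2\epsilon>2\epsilon$, so $i$ settles at 1 within $J$ more steps. The case $\lambda\le\lambda_i-3\epsilon$ is symmetric. Finally, run **TippingSubsidy** with $w=3\epsilon$ and $\omega=\epsilon$. ∎

### 3.3 Hardness of Graphical Uniform Transfer IDS Games

We now show that the order $\eta^2$ in Theorem 4 cannot be improved. All step sizes in this section equal $\eta$.

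Consider a ring in which each player is exposed only to its predecessor. A block of investors travels around it, gaining players in front and losing them behind. One would expect any subsidy to make the block grow, and any tax to make it shrink. With discrete steps, however, both ends can lock to exactly the same speed.

Choose an even integer $m\ge10$ with $10/\eta\le m+1/3\le20/\eta$, and put

$$h=\frac1{m+1/3},\qquad q=\frac h\eta\in\Bigl[\frac1{20},\frac1{10}\Bigr],\qquad\tau=\frac{3m}2+1 .$$

**Lemma 6** *(Locking Lemma) On a ring of $N$ players, let player $j$ have incentive $q(x_{j-1}-\frac12)+e_j$, where $|e_j|\le qh^2/200$. Suppose that players $a,\dots,b$ are at 1 at step 0, where $b\ge a+3$. Then player $j$ is at 1 at step $t$ whenever $j-t/\tau\in[a+1,b-1]$ modulo $N$. The same holds with 0 in place of 1.*

*Proof.* By symmetry it suffices to treat the value 1. By comparison we may give all the $e_j$ their least permitted value, and unroll the ring onto $\mathbb Z$. In the coordinates $u_j=2x_j-1$, the update is

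$$u_j\leftarrow\operatorname{clip}\bigl(u_j+h(u_{j-1}+\xi)\bigr),$$

with truncation to $[-1,1]$ and $|\xi|\le h^2/100$.

We construct a traveling front for every such $\xi$. Let $\mu=h(1+\xi)$, let $W(t)=-1$ for $t\le0$, and set

$$W(t+1)=\begin{cases}W(t)+h(\alpha+t\mu+\xi)&0\le t<m,\\ \min\{1,W(t)+\mu\}&t\ge m.\end{cases}$$

We choose $\alpha$ so that $W(\tau)=\alpha$. This is the linear equation

$$(1-mh)\,\alpha=-1+h\mu\,\frac{m(m-1)}2+mh\xi+\Bigl(\frac m2+1\Bigr)\mu .$$

Here $1-mh=h/3$. The right side equals $2h^2/9$ at $\xi=0$, and its coefficient of $\xi$ lies between 0 and 3. Hence $|\alpha-2h/3|\le0.09h$. Together with $mh=1-h/3$, this gives

$$\alpha-\mu+\xi<0<\alpha+\xi,\qquad\alpha+(m-1)\mu<1<\alpha+m\mu .$$

So $W$ is nondecreasing, $W(\tau+t)=\alpha+t\mu$ for $-1\le t<m$, and $W(\tau+t)=1$ for $t\ge m$. In each of the three ranges $t<0$, $0\le t<m$ and $t\ge m$, it follows that

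$$W(t+1)=\operatorname{clip}\bigl(W(t)+h(W(t+\tau)+\xi)\bigr).$$

Thus $u_j(t)=W(t-j\tau)$ is a run, and $W(t)=1$ for $t\ge2\tau$.

Let $W'$ be the negative of the front constructed for $-\xi$. It is a falling front for $\xi$, with the same delay $\tau$. Define

$$P_j(t)=\min\bigl\{W(t-(j-b-1)\tau),\;W'(t-(j-a-1)\tau)\bigr\}.$$

The two arguments differ by at least $3\tau$. So in any single update, one of the two fronts equals 1 at all the points involved, and $P$ is itself a run. It starts at $-1$ outside $[a,b]$, and therefore stays below the actual run. It equals 1 when $a+1\le j-t/\tau\le b-1$. ∎

The tolerance $qh^2/200$ is at least $\eta^2/(1.6\cdot10^6)$. We use the ring as a clock that perturbations of this size cannot stop.

**Theorem 7** *There is an absolute constant $c>0$ such that the following problem is PSPACE-hard for every rational $\eta\in(0,1]$. The input is a graphical uniform transfer IDS game with step size $\eta$, in which each player is exposed to at most three others and no player has a dominant strategy. The task is to distinguish two cases:*

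- *$\lambda^*\le-c\eta^2$ with probability at least $0.99$ over a uniformly random start;*
- *$\lambda^*\ge c\eta^2$ with probability at least $0.99$ over a uniformly random start.*

*Distinguishing $\lambda^*\le-c\eta^2$ from $\lambda^*\ge c\eta^2$ is also PSPACE-hard for the fixed start $(\frac12,\dots,\frac12)$.*

*Proof.* Fix a deterministic linear-space Turing machine that decides a PSPACE-complete language. Given an input, we build a game whose run ends at all-invest if the machine accepts, and at none-invest if it rejects. This will hold even if every $r_i$ is changed independently by up to $c\eta^2$, and whenever two designated players start in $[2\beta,1-2\beta]$, where $\beta=1/1000$. The theorem follows.

**Components.** Take $p_i=0.01$ and $L_i=100$ throughout. There are four kinds of player.

- A *gate* has two inputs, each with transfer risk $1/4$. It has $r=7/8$ for AND, or $r=21/32$ for OR.
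- A *copy* has one input $u$, with transfer risk $\delta\ge1/20$, and $r=1-\delta+\delta\theta$. Its incentive is $\delta(u-\theta)$. Unless stated otherwise, $\theta=1/2$.
- A *ring player* has a predecessor $u$ with transfer risk $q'=q/(1-2q)$, two *controls* with transfer risk $2q$ each, and $r=(1-2q)(1-q'/2)$. Its incentive is $q(u-\frac12)$ under controls $(0,1)$. It is at least $q/2$ under $(1,1)$, and at most $-q/2$ under $(0,0)$.
- A *timer* has only two controls, each with a small transfer risk $\kappa\le1/4$. The *falling* timer has $r=1-\kappa/2$, and the *rising* timer has $r=1-3\kappa/2$. Under controls $(0,1)$ their incentives are $-\kappa/2$ and $\kappa/2$. Both incentives are at least $\kappa/2$ under $(1,1)$, and at most $-\kappa/4$ under $(0,0)$.

Controls are delivered through copies, and gates read the ring through copies. Each player can therefore have a single outgoing transfer risk: $q'$ for ring players, $2q$ or $\kappa$ for control copies, and $1/4$ for all others. The incoming risks of a player sum to less than $0.6$. All-invest and none-invest are strict NE, so no player has a dominant strategy.

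We take $c$ below the tolerance constant of Lemma 6, and below half of each fixed incentive margin used here. Call a gate or copy *forced* if those of its inputs that are exactly 0 or 1 determine its Boolean output. A forced player reaches that output in $O(1/\eta)$ steps and keeps it while it remains forced.

**Wiring.** Assume that the machine halts only on its first cell, and treat a halting configuration as its own successor. Encode a configuration with one bit for each cell and each possible content of that cell, including the state if the head is there. Each bit of the successor is an OR of ANDs of at most three current bits. Call this constant-size formula $f$; an empty OR is omitted.

The game contains a ring of $N$ players, where $N$ is a large multiple of 12, and one timer of each kind. For $k=0,1,2$, the *clock* $c_k$ is a copy of ring player $N/4+kN/3$. Player $D$ copies the falling timer with $\theta=\beta/2$. Player $E$ copies the rising timer with $\theta=1-\beta/2$.

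Three *layers* $z^0,z^1,z^2$, indexed modulo 3, store configurations. Each bit $z$ of layer $k$ is the output of a loop of gates computing

$$z\leftarrow A\vee\bigl(c_k\wedge(z\vee f(z^{k-1}))\bigr).$$

In layer 0, the loop has one more gate at its output. This is an OR with $D$ if the bit is 1 in the initial configuration, and an AND with $E$ otherwise. The players $A$ and $B$ are outputs of constant-size formulas:

$$A\leftarrow E\wedge[\text{in some layer, the first cell holds the accepting state}],$$

$$B\leftarrow D\vee[\text{in some layer, the first cell holds a content without the rejecting state}].$$

Each bracket is an OR of bits. The timers have controls $(A,B)$. Ring players $0,\dots,N/2-1$ have controls $(A\vee D,B)$, and the others have $(A,B\wedge E)$.

**Reset.** The designated players are the timers. While both lie in $[\beta,1-\beta]$, the following happen in turn, whatever the other players' starting values:

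1. $(D,E)$ becomes $(1,0)$, and then $(A,B)$ becomes $(0,1)$.
2. The first half of the ring goes to 1 and the second half to 0, so the clocks become $(1,0,0)$.
3. Layers 1 and 2 are cleared, and layer 0 takes the initial configuration.
4. Every other gate and copy takes its Boolean value.

This is complete at a step $t_1\le K/\eta$, where $K$ does not depend on the input, $\eta$, $N$ or $\kappa$. A timer moves by at most $2\kappa\eta$ per step. Choosing $\kappa=\min\{1/4,\beta/(2K)\}$ keeps both timers in range until $t_1$. The constant $c$ can now be fixed.

**Release.** While $(A,B)=(0,1)$, the timers drift to 0 and 1. After $b=O(1/(\kappa\eta))$ further steps, at a step $t_2$, we have $(D,E)=(0,1)$, and all ring controls are $(0,1)$.

In the meantime, a player in the first half of the ring stays at 1 as long as its predecessor does, since its second control is 1. Likewise, a player in the second half stays at 0 as long as its predecessor does. So through step $t_2$, players $b,\dots,N/2-1$ are at 1 and players $N/2+b,\dots,N-1$ are at 0.

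Take $N\ge100(b+2)$, so that the clocks do not change. The loops then hold every layer fixed, whatever the values of $D$ and $E$. This in turn keeps $(A,B)=(0,1)$, as was assumed.

**Computation.** From step $t_2$, consider the *open-loop* run, in which every player that reads $A$ or $B$ is given the constant 0 or 1, respectively. Measure time from $t_2$ in *beats* of $N\tau/3$ steps. Take $N$ large enough that each of our constant-depth formulas responds within $0.01$ beat. The required $N$ depends only on $\eta$.

By Lemma 6, the ring player read by $c_k$ is at 1 at times within $0.72$ of $k+3\mathbb Z$, and at 0 at times at distance at least $0.78$ from that set. Hence $c_k=1$ at distance at most $0.7$, and $c_k=0$ at distance at least $0.8$.

We claim that at each integer time $j$, layer $k=j\bmod3$ holds the $j$th configuration, the other layers are zero, and all gates have their Boolean values. This holds at $j=0$. Assume it at $j$, and consider the interval $[j,j+1]$.

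- Throughout the interval $c_{k-1}=0$, so layer $k-1$ stays zero.
- Hence the zero bits of layer $k$ stay zero, as do the gates of $f(z^k)$ that are zero at time $j$. So do the bits of layer $k+1$ that are zero in the next configuration.
- The one bits of layer $k$ persist until $j+0.7$, and $c_{k+1}=1$ from $j+0.3$. So the one bits of the next configuration appear in layer $k+1$ by $j+0.4$, after which their loops hold them.
- From $j+0.8$ we have $c_k=0$. Layer $k$ is cleared, and all gates take their Boolean values by $j+1$.

This proves the claim. Consecutive configurations are both present during $[j+0.4,j+0.7]$, so a bracket that is true of both never leaves the value 1. Therefore, if the machine accepts, the open-loop run has $B=1$ always and $A=1$ from some step on. If the machine rejects, it has $A=0$ always and $B=0$ from some step on.

**Closing the loop.** Suppose that the machine accepts. The constants supplied in the open-loop run never exceed that run's own values of $A$ and $B$. By comparison, the true run dominates it, and so has $(A,B)=(1,1)$ from some step on. This drives both timers to 1, then $D$, $E$ and the ring, and then every layer and gate.

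If the machine rejects, the open-loop run dominates the true run in the same way. So $(A,B)=(0,0)$ from some step on, and the same sequence drives every player to 0.

For fixed $\eta$, the game has linearly many players and rational parameters from a fixed finite set. It is constructed in polynomial time. ∎

## 4 Application: Airline Baggage Security

In the study of [9], all carriers share the same direct risk and cost ratio, with $r_i=0.9$. Varying the common cost ratio is the same as varying $\lambda$. A carrier clamped at full investment transfers no risk and can be deleted, so our results also cover the tipping experiment reported there.

Theorem 3 gives an explanation for the observed convergence that is valid for every matrix of transfers.

**Corollary 8** *Fix any IDS game, step sizes and start. Draw $\lambda\in[-1,1]$ from a density bounded by $\phi$. For $t\ge2/\eta_0$, the run rests at a strict pure NE from step $t$ on, except with probability*

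$$O\Bigl(n\phi\Bigl(\eta^2+\frac{\log^2(\eta t)}{\eta_0t}\Bigr)\Bigr).$$

*Proof.* Let $a=\max\{64\eta^2,1/(\eta_0t)\}$. We may assume $a<1$, since otherwise the bound is trivial. Some $\epsilon_j$ is below $a$ with probability at most $2n\phi a$. If none is, all players settle by step $O(\sum_j\psi(\epsilon_j))$. The expectation of that sum on this event is at most

$$2n\phi\int_a^2\psi(\epsilon)\,d\epsilon=O\bigl(n\phi\log^2(\eta t)/\eta_0\bigr).$$

Markov's inequality completes the proof. ∎

A random start cannot take the place of the random cost ratio.

**Corollary 9** *For any $\eta\in(0,1]$, take $q$ and $h$ as in Section 3.3. Consider a ring of $N$ identical carriers with step size $\eta$, transfer risk $q$ to the next carrier, and $r_i=1-q/2$. From a uniformly random start, with probability tending to 1 exponentially in $N$, every carrier visits both 0 and 1 infinitely often. This holds simultaneously for all changes of the $r_i$ by at most $\eta^2/(1.6\cdot10^6)$.*

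*Proof.* Except with probability at most $2(1-(h/4)^5)^{\lfloor N/5\rfloor}$, five consecutive carriers start above $1-h/4$, and five others start below $h/4$. In each group, the last four have incentives of magnitude at least $q/4$, so they reach 1 or 0, respectively, in one step. Apply Lemma 6 to both groups. ∎

We have not rerun the airline simulation, and our constants are too crude to predict its running time. Two quantitative questions remain open: the best constant in front of $\eta^2$, and whether the logarithm in Theorem 3 is necessary.
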